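# A Frank–Wolfe Theorem for Monotone Polynomial Complementarity Problems and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** The gap program of a complementarity problem minimizes $x^\top F(x)$ subject to $x\ge 0$ and $F(x)\ge 0$. For quadratic $F$, a feasible gap program is known to have an optimal solution when the underlying tensor is $R_0$. We show that this assumption can be dropped when $F$ is monotone on the nonnegative orthant, and that $F$ may then be a polynomial mapping of any degree. Such a problem is therefore solvable if and only if it has feasible points with arbitrarily small gap. For every $\kappa>0$, we construct a $P_*(\kappa)$ mapping of degree four on $\mathbb R^5_+$ for which both conclusions fail. We also give quadratic counterexamples with row sufficient or with column sufficient Jacobians. Finally, for monotone quadratic problems, deciding feasibility and deciding whether the optimal gap is at most a given number are $\exists\mathbb R$-complete, even if the $R_0$ property fails along only one ray.

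**Keywords** Quadratic complementarity problem · Polynomial complementarity problem · Frank–Wolfe theorem · Monotonicity · Existential theory of the reals

**Mathematics Subject Classification** 90C33 · 90C26 · 90C60

## 1 Introduction

A feasible *linear complementarity problem* (LCP) with a positive semidefinite matrix is solvable [1, 2]. The classical proof has two steps. The Frank–Wolfe theorem [3] provides a minimizer of the complementarity gap over the feasible set, and the optimality conditions show that the minimum is zero.

Wang, Hu and Huang [4] carried both steps over to *quadratic complementarity problems* (QCPs). They proved that the gap attains its infimum when the problem is feasible and the tensor is $R_0$ [4, Proposition 3.1]. They also proved that a minimizer solves the QCP when a constraint qualification holds there and the tensor and the matrix form a *co-semidefinite pair* [4, Proposition 3.2]. The last condition means that the mapping is monotone on the nonnegative orthant.

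The second step fails without some qualification, since Megiddo [5] found a monotone problem that is feasible but unsolvable. On the other hand, a co-semidefinite QCP with an $R_0$ tensor is always solvable, by a result of Gowda [6, Corollary 7.2]. This leaves two questions. Does the first step survive without the $R_0$ property? How hard does the minimization become once this property is lost?

The known results approach these questions from two sides. Moré [7] showed that strictly feasible monotone problems are solvable, and Zhao and Isac [8] extended this to a class containing the $P_*(\kappa)$ mappings; see also [9]. Zhang, Sun and Luan [10] studied the solvability of monotone tensor complementarity problems. On the side of attainment, Andronov, Belousov and Shironin [11] treated cubic objectives on polyhedra, and Belousov and Klatte [12] treated convex polynomial programs. Luo and Zhang [13] proved attainment for a quadratic objective with linear constraints and one convex quadratic constraint, and showed that it can fail with two. Lee, Li and Pham [14] recently allowed the single nonlinear constraint to be any convex polynomial. These attainment theorems do not cover the gap program of a monotone QCP, which has a cubic objective and may have many nonconvex quadratic constraints.

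This article answers both questions. Section 2 collects notation and definitions.

Section 3.1 shows that the gap attains its infimum for every feasible problem whose mapping is polynomial and monotone on the orthant (Theorem 3.1). Section 3.2 shows that monotonicity cannot be relaxed to the $P_*(\kappa)$ property for any $\kappa>0$, already in degree four (Theorem 3.2). This contrasts with LCPs, where feasibility implies solvability for every $\kappa$ [15, 16]. Quadratic counterexamples under other relaxations of monotonicity are also given there.

Section 4 embeds every system of quadratic inequalities in nonnegative variables into a co-semidefinite QCP whose homogeneous problem has a single ray of solutions (Theorem 4.1). This gives the complexity lower bounds (Theorem 4.2). The last section lists the cases that remain open.

## 2 Preliminaries

We write $e_k$ for the $k$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $x\circ y$ for the componentwise product. A square matrix $M$, symmetric or not, is *positive semidefinite* if $d^\top Md\ge0$ for all $d$. In this case,
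$$d^\top Md=0\quad\Longrightarrow\quad Md=-M^\top d. \tag{1}$$

Let $F$ be a continuously differentiable mapping from a neighborhood of $\mathbb R^n_+$ to $\mathbb R^n$, with Jacobian $J(x)$. Its *feasible set* is
$$\operatorname{FEA}(F):=\{x\in\mathbb R^n: x\ge0,\ F(x)\ge0\}.$$
The complementarity problem asks for a feasible $x$ whose *gap* $x^\top F(x)$ is zero. Its solution set is denoted by $\operatorname{SOL}(F)$. The *gap program* is
$$\inf\ x^\top F(x)\quad\text{s.t.}\quad x\in\operatorname{FEA}(F). \tag{2}$$

Given $\kappa\ge0$, we call $F$ a *$P_*(\kappa)$ mapping* on $\mathbb R^n_+$ [8, 17] if, for all $x,x'\in\mathbb R^n_+$, the numbers $\Delta_i:=(x_i-x_i')(F_i(x)-F_i(x'))$ satisfy
$$(1+4\kappa)\sum_{i:\,\Delta_i>0}\Delta_i+\sum_{i:\,\Delta_i<0}\Delta_i\ge0. \tag{3}$$
For $\kappa=0$, this says that $F$ is *monotone* on $\mathbb R^n_+$, which is equivalent to $J(x)$ being positive semidefinite for all $x\ge0$. Nothing is assumed outside the orthant.

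A matrix $M$ is *column sufficient* if $d\circ Md\le0$ implies $d\circ Md=0$. It is *row sufficient* if $M^\top$ is column sufficient, and *sufficient* if it has both properties [15].

In a QCP, the mapping is
$$F(x)=\mathcal Ax^2+Bx+c,\qquad (\mathcal Ax^2)_i=\sum_{j,k}a_{ijk}x_jx_k,$$
where we take $a_{ijk}=a_{ikj}$. The *homogeneous problem* is the one with $B=0$ and $c=0$. The tensor $\mathcal A$ is $R_0$ if zero is the only solution of this problem. With $D_i:=[a_{jik}]_{j,k=1}^n$, we have $J(x)=2\sum_i x_iD_i+B$. The pair $(\mathcal A,B)$ is *co-semidefinite* when $B,D_1,\dots,D_n$ are positive semidefinite [4]. Thus, a pair is co-semidefinite if and only if $F$ is monotone on $\mathbb R^n_+$.

Our constructions use the following building block, which is familiar from the optimality conditions of convex programs.

**Lemma 2.1** *Let $g$ be twice continuously differentiable and convex on $\mathbb R^n_+$, and let $k\in\{1,\dots,n\}$. Then*
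$$K_k[g](x):=x_k\nabla g(x)-g(x)e_k$$
*is monotone on $\mathbb R^n_+$. It has degree at most two if $g$ does.*

*Proof* Its Jacobian is the sum of the positive semidefinite matrix $x_k\nabla^2g(x)$ and the skew-symmetric matrix $\nabla g(x)e_k^\top-e_k\nabla g(x)^\top$. The claim on the degree is clear. □

## 3 Attainment and Nonattainment

### 3.1 Attainment for Monotone Mappings

We first describe the directions in which feasible points with bounded gap can escape to infinity.

**Lemma 3.1** *Let $F$ be a polynomial mapping that is monotone on $\mathbb R^n_+$. Let $z\ge0$ be such that $\phi(x):=-z^\top F(x)$ is nonnegative on $\mathbb R^n_+$, and suppose that $P:=\{x\ge0:\phi(x)=0\}$ is nonempty. Then there is a vector $w\ge0$ with $w\circ z=0$ such that*
$$w\circ x=0\quad\text{and}\quad F(x+tz)=F(x)+tw\qquad\text{for all }x\in P,\ t\in\mathbb R. \tag{4}$$

*Proof* Fix $x\ge0$. On $[0,\infty)$, the polynomial $t\mapsto\phi(x+tz)$ is nonnegative by assumption and nonincreasing by monotonicity. Hence, it is constant. A polynomial identity on a set with nonempty interior holds everywhere, so
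$$\phi(x+tz)=\phi(x)\qquad\text{for all }x\in\mathbb R^n,\ t\in\mathbb R. \tag{5}$$
Differentiating in $t$ gives $z^\top J(x)z=0$. By (1), we get
$$J(x)z=-J(x)^\top z=\nabla\phi(x)$$
for $x\ge0$, and hence for all $x$. Since $\nabla\phi(x+tz)=\nabla\phi(x)$ by (5), integration yields
$$F(x+tz)=F(x)+t\nabla\phi(x)\qquad\text{for all }x\in\mathbb R^n,\ t\in\mathbb R. \tag{6}$$

Differentiating (6) in $x$ shows that $J(x)+t\nabla^2\phi(x)=J(x+tz)$, which is positive semidefinite for $x\ge0$ and $t\ge0$. Letting $t\to\infty$, we see that $\nabla^2\phi$ is positive semidefinite on $\mathbb R^n_+$. Thus, $\phi$ is convex there, and its set of minimizers $P$ is convex.

Let $x,x'\in P$ and $d=x'-x$. Along the segment $[x,x']$, we have $\phi=0$, so $d^\top\nabla^2\phi\,d=0$, and therefore $\nabla^2\phi\,d=0$. Hence, $\nabla\phi$ takes a single value $w$ on $P$. The first-order conditions for minimizing $\phi$ over $\mathbb R^n_+$ give $w\ge0$ and $w\circ x=0$ for all $x\in P$. Together with (6), this proves (4). Finally, $x\in P$ implies $x+z\in P$ by (5), so $w\circ z=0$. □

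The next proof selects points of least norm and discards constraints that improve along a recession direction. Both devices come from proofs of Frank–Wolfe-type theorems [12, 13, 18]. Lemma 3.1 makes them work for the nonconvex program (2).

**Theorem 3.1** *Let $F$ be a polynomial mapping that is monotone on $\mathbb R^n_+$. Then the set*
$$V(F):=\{x\circ F(x):x\in\operatorname{FEA}(F)\}$$
*is closed. Consequently:*

(a) *if $\operatorname{FEA}(F)\neq\emptyset$, then (2) has an optimal solution;*

(b) *$\operatorname{SOL}(F)\ne\emptyset$ if and only if there are feasible points with arbitrarily small gap.*

*Proof* We use induction on $n$, assuming closedness in all smaller positive dimensions. Let $v^k\in V(F)$ converge to $v$. Choose a point $x^k$ of least norm in the nonempty closed set
$$\{x\in\operatorname{FEA}(F):x\circ F(x)=v^k\}.$$
If $\{x^k\}$ has a bounded subsequence, then $v\in V(F)$ by continuity. Otherwise, after passing to a subsequence, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to z$, where $z\ge0$ and $\|z\|=1$.

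For every $y\ge0$, monotonicity and feasibility give
$$F(y)^\top(x^k-y)\le F(x^k)^\top(x^k-y)\le\sum_{i=1}^n v^k_i.$$
The right-hand side is bounded. Dividing by $\|x^k\|$ and passing to the limit, we obtain $z^\top F(y)\le0$. Since also $z^\top F(x^k)\ge0$, Lemma 3.1 applies, and $x^k\in P$ for all $k$.

Let $w$ be given by that lemma, and put $I:=\{i:w_i=0\}$. This set contains the support of $z$. Suppose that $x\ge0$ and $F_I(x)\ge0$. Then $z\circ F(x)\ge0$ and $z^\top F(x)\le0$, so $z\circ F(x)=0$ and $x\in P$. By (4) and $w\circ z=0$, every such $x$ satisfies
$$F(x+tz)=F(x)+tw,\qquad (x+tz)\circ F(x+tz)=x\circ F(x)\qquad\text{for all }t\in\mathbb R. \tag{7}$$

Suppose first that $w=0$. For large $k$, we have $x^k-z\ge0$ and
$$\|x^k-z\|^2=\|x^k\|^2-2z^\top x^k+1<\|x^k\|^2.$$
By (7), the point $x^k-z$ is feasible and gives the same vector $v^k$. This contradicts the choice of $x^k$.

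Therefore, $w\ne0$ and $1\le|I|<n$. The polynomial mapping $G(y):=F_I(y,0)$, obtained by setting the variables outside $I$ to zero, is monotone on $\mathbb R^I_+$. By (4), each $x^k$ vanishes outside $I$. Hence, $v$ vanishes outside $I$, and $v^k_I\in V(G)$. The induction hypothesis gives $\bar y\in\operatorname{FEA}(G)$ with $\bar y\circ G(\bar y)=v_I$.

Put $\bar x:=(\bar y,0)$. Then $F_I(\bar x)\ge0$ and $\bar x\circ F(\bar x)=v$, so (7) holds at $\bar x$. Since $w_i>0$ for $i\notin I$, the point $\bar x+tz$ is feasible for large $t$. Thus, $v\in V(F)$, and $V(F)$ is closed.

The sum of the coordinates attains its minimum on every nonempty closed subset of $\mathbb R^n_+$. This proves (a), and (b) follows. □

**Corollary 3.1** *The gap program of every feasible QCP with a co-semidefinite pair has an optimal solution.*

Thus, the minimizer required in [4, Proposition 3.2] exists whenever the problem is feasible. Corollary 3.1 complements [4, Proposition 3.1], which needs the $R_0$ property but not monotonicity. The optimal value can be positive, as Megiddo's example [5] shows.

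**Example 3.1** Let
$$F(x)=e_1+K_2[(x_1-1)^2](x)=\big(1+2x_2(x_1-1),\ -(x_1-1)^2\big)^\top.$$
This quadratic mapping is monotone on $\mathbb R^2_+$. Its feasible set is $\{1\}\times\mathbb R_+$, and the gap equals one there.

The next example shows that Theorem 3.1 contains the attainment theorem for convex polynomial programs [12].

**Example 3.2** Let $g=(g_1,\dots,g_m)^\top$ have smooth convex components on $\mathbb R^l_+$. For $(u,\mu,\lambda)\in\mathbb R^l_+\times\mathbb R^m_+\times\mathbb R_+$, put
$$F(u,\mu,\lambda)=\Big(e_1+\sum_{j=1}^m\mu_j\nabla g_j(u),\ \ 2\lambda\mu-g(u),\ \ -\|\mu\|^2\Big).$$
This mapping is monotone by Lemma 2.1. Feasibility means $\mu=0$ and $g(u)\le0$, and the gap is then $u_1$. Hence, (2) is the problem
$$\inf\{u_1:u\ge0,\ g(u)\le0\}.$$
Every convex polynomial program with a finite value takes this form after splitting the free variables, shifting the objective, and adding an epigraph variable.

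The choice $g(u)=1/(1+u_2)-u_1$ gives an unattained infimum of zero. Thus, Theorem 3.1 does not extend to rational mappings.

### 3.2 Nonattainment Beyond Monotonicity

Lemma 3.1 produces straight lines along which the gap is constant. An arbitrarily small relaxation of monotonicity allows these lines to bend into curves with asymptotes. The following construction uses the curve $s^3+ts=1$.

Given $T>0$ and $x\in\mathbb R^5$, put $s:=x_1-x_2$ and $t:=T+x_2$, and let
$$h:=s^3+ts,\qquad g:=3s^3+ts-s^2,\qquad p:=\tfrac34s^4+\tfrac12ts^2.$$
Define
$$F(x):=\begin{pmatrix}h-1+x_3g\\[2pt] 1-h-x_3g-\tfrac12x_3s^2\\[2pt] x_4+2x_3x_5-p\\[2pt] 1-x_3\\[2pt] -x_3^2\end{pmatrix}. \tag{8}$$
We need one elementary inequality.

**Lemma 3.2** *Let $s,s'\in\mathbb R$ and $\rho\ge0$. Put*
$$d=s-s',\qquad \eta=\rho s-s',\qquad m=s^2+ss'+s'^2,\qquad r=s^2+2ss'+3s'^2.$$
*Then*
$$m\eta^2+(s^2-s'^2)\eta d+\tfrac15rd^2\ge0. \tag{9}$$

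*Proof* Both $m$ and $r$ are nonnegative. Hence, (9) holds whenever
$$E:=4mr-5(s^2-s'^2)^2\ge0.$$
If $s=0$, then $E=7s'^4\ge0$. Let $s\ne0$ and $y=s'/s$. Then
$$E=s^4\,(-1+12y+34y^2+20y^3+7y^4).$$
This is positive for $y\ge1/4$. For $y\le-1$, we have $-1+12y\ge-13y^2$, so
$$E\ge s^4y^2(21+20y+7y^2)>0.$$
For the remaining values $-1\le y\le1/4$, write the left-hand side of (9) as
$$m\eta^2+d^2s^2\Big[(1+y)\rho+\tfrac15(1-3y-2y^2)\Big].$$
Both terms in the bracket are nonnegative on this interval. □

**Theorem 3.2** *Let $\kappa>0$ and $T\ge\max\{9,\kappa^{-2}\}$. The polynomial mapping (8) has degree four and is a $P_*(\kappa)$ mapping on $\mathbb R^5_+$. Its gap program is feasible and has infimum zero, but $\operatorname{SOL}(F)=\emptyset$.*

*Proof* A point $x\ge0$ is feasible if and only if
$$x_3=0,\qquad s^3+ts=1,\qquad x_4\ge p.$$
Its gap is then $x_4$. For each $x_2\ge0$, the middle equation has a unique real root $s$, and $0<s<1/t$. In particular, $x_1=x_2+s\ge0$. Along this curve, $p$ is positive and tends to zero as $x_2\to\infty$. Hence, the infimum is zero and is not attained.

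It remains to verify (3). Let $x,x'\in\mathbb R^5_+$, and mark quantities evaluated at $x'$ with a prime. By symmetry, we may assume that $x_3\ge x_3'$. Let $d$, $m$ and $r$ be as in Lemma 3.2, and put
$$\tau:=t-t',\qquad N:=m+t',\qquad\theta:=\frac sN,\qquad\eta:=d+\theta\tau.$$
Then $\eta=\rho s-s'$ with $\rho=(m+t)/N>0$, and
$$h-h'=Nd+s\tau=N\eta. \tag{10}$$
Since $N\ge\frac34s^2+T\ge\sqrt{3T}\,|s|$, we have
$$|\theta|\le\min\{1/5,\ \kappa\}. \tag{11}$$

We will show that
$$W:=\Delta_1+(1-\theta)(\Delta_2+\Delta_3+\Delta_4+\Delta_5)\ge0. \tag{12}$$
By (11), the weights $1$ and $1-\theta$ are positive, and the larger is at most $1+4\kappa$ times the smaller. Therefore, (12) implies (3).

The mapping $(x_3,x_4,x_5)\mapsto(x_4+2x_3x_5,\ 1-x_3,\ -x_3^2)$ is monotone on $\mathbb R^3_+$, since the symmetric part of its Jacobian is $\operatorname{diag}(2x_5,0,0)$. Thus,
$$\Delta_3+\Delta_4+\Delta_5\ge-(x_3-x_3')(p-p').$$
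Moreover, $x_1-x_1'=d+\tau$ and $x_2-x_2'=\tau$, so
$$\Delta_1+(1-\theta)\Delta_2=\eta\big(F_1(x)-F_1(x')\big)-\tfrac12(1-\theta)\tau\,(x_3s^2-x_3's'^2).$$
Combining these two relations with (10), we get
$$W\ge N\eta^2+(x_3-x_3')\,C_1+x_3'\,C_2, \tag{13}$$
where
$$C_1:=\eta g-(1-\theta)\big(\tfrac12s^2\tau+p-p'\big),\qquad C_2:=\eta(g-g')-\tfrac12(1-\theta)\tau(s^2-s'^2).$$

We first show that $C_1\ge0$. Direct expansion, using $\theta N=s$ and $s\tau=N(\eta-d)$, gives
$$\tfrac12s^2\tau+p-p'=sN\eta-\big(\tfrac14r+\tfrac12t'\big)d^2,$$
$$g-(1-\theta)sN=N\eta+(s^2-s'^2-t')d.$$
Consequently,
$$C_1=\Big[m\eta^2+(s^2-s'^2)\eta d+\tfrac{1-\theta}4\,rd^2\Big]+t'\Big[\eta^2-\eta d+\tfrac{1-\theta}2\,d^2\Big].$$
By (11), $1-\theta\ge4/5$. The first bracket is therefore nonnegative by Lemma 3.2, and the second is at least $(\eta-d/2)^2$.

Next, we show that $C_2\ge0$. It follows from (10) that
$$g-g'=N\eta+2md-(s+s')d,\qquad \tfrac12(s+s')\tau=N\eta-\Big(m+\frac{t+t'}2\Big)d.$$
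Substitution yields
$$\begin{aligned}C_2={}&m\Big[\tfrac12\eta^2+(1+\theta)\eta d+(1-\theta)d^2\Big]+t'\Big[\eta^2-(1-\theta)\eta d+\tfrac{1-\theta}2\,d^2\Big]\\&+\Big[\tfrac12m\eta^2-(s+s')\eta d+\tfrac{1-\theta}2\,t\,d^2\Big].\end{aligned}$$
Each bracket is a positive semidefinite quadratic form in $(\eta,d)$. Indeed, the diagonal coefficients are nonnegative, and the three discriminant conditions are
$$(1+\theta)^2\le2(1-\theta),\qquad(1-\theta)^2\le2(1-\theta),\qquad(s+s')^2\le2(1-\theta)\,mt.$$
The first two follow from $|\theta|\le1/5$. The third follows from $(s+s')^2\le\frac43m$ and $t\ge9$.

All terms on the right-hand side of (13) are thus nonnegative, and (12) is proved. □

Theorems 3.1 and 3.2 together give an exact threshold.

**Corollary 3.2** *Let $\kappa\ge0$, and let $\nu\ge4$ be an integer. The gap program has an optimal solution for every feasible problem, in every dimension, whose mapping is polynomial of degree at most $\nu$ and $P_*(\kappa)$ on the orthant, if and only if $\kappa=0$.*

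For QCPs, the next example shows that positive semidefiniteness of the Jacobians in Corollary 3.1 can be replaced neither by row sufficiency nor by column sufficiency.

**Example 3.3** For $\alpha\in\{0,1\}$, let
$$F(x)=\begin{pmatrix}1-\alpha x_3\\-\alpha x_3\\x_1x_2-1+x_3+2x_3x_4\\-x_3^2\end{pmatrix},\qquad J(x)=\begin{pmatrix}0&0&-\alpha&0\\0&0&-\alpha&0\\x_2&x_1&1+2x_4&2x_3\\0&0&-2x_3&0\end{pmatrix}.$$
A point $x\ge0$ is feasible if and only if $x_3=0$ and $x_1x_2\ge1$. Its gap is then $x_1$, so the infimum is zero and is not attained.

Let $x\ge0$ and $d\in\mathbb R^4$. Both $d\circ Jd$ and $d\circ J^\top d$ vanish when $d_3=0$.

If $\alpha=0$, the last two components of $d\circ J^\top d$ add up to $(1+2x_4)d_3^2$. Hence, $J(x)$ is row sufficient on $\mathbb R^4_+$. In this case, moreover, $B=e_3e_3^\top$ is positive semidefinite, and the tensor is copositive because $x^\top\mathcal Ax^2=x_1x_2x_3+x_3^2x_4$.

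If $\alpha=1$, the components of $d\circ Jd$ with weights $(x_2,x_1,1,1)$ add up to $(1+2x_4)d_3^2$. Hence, $J(x)$ is column sufficient on $\mathbb R^4_+$. When $x_1,x_2>0$, the components of $d\circ J^\top d$ with weights $(1/x_2,1/x_1,1,1)$ have the same sum. Thus, $J(x)$ is even sufficient throughout the open orthant.

## 4 Complexity

The solution set of a monotone problem is convex [9]. In contrast, the feasible set of a co-semidefinite QCP can be as complicated as that of any quadratic system.

**Theorem 4.1** *Let $q_1,\dots,q_m$ be polynomials of degree at most two on $\mathbb R^l$, and put*
$$X:=\{u\in\mathbb R^l_+:q_j(u)\ge0\text{ for all }j\},\qquad\sigma(u):=\sum_{i=1}^lu_i.$$
*There is a positive integer $M$ with the following property. For every $a\in\mathbb R^m_+$, there is a QCP of dimension $n=l+m+1$ with a co-semidefinite pair such that:*

(a) *its feasible set is $X\times\{a\}\times\mathbb R_+$;*

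(b) *its gap at a feasible point $(u,a,\lambda)$ is*
$$M\sigma(u)\big(\|u\|^2+\sigma(u)^2\big)+\sum_{j=1}^ma_jq_j(u);$$

(c) *the solution set of its homogeneous problem is the ray $\mathbb R_+e_n$.*

*For rational data, $M$ and the QCP can be computed in polynomial time.*

*Proof* Write $q_j(u)=u^\top Q_ju+b_j^\top u+\gamma_j$. Let $M$ be the least integer exceeding the sum of the absolute values of all entries of $Q_1,\dots,Q_m$. For $x=(u,v,\lambda)\in\mathbb R^l\times\mathbb R^m\times\mathbb R$, put
$$g_k(x):=M\big(\|u\|^2+\|v-a\|^2\big)+\sum_{j=1}^m(v_j-a_j)(Q_ju+b_j)_k,\qquad k=1,\dots,l.$$
The bilinear part of the last sum is at most $M\|u\|\|v\|$ in absolute value, so $g_k$ is convex. Define
$$F:=\sum_{k=1}^lK_k[g_k]+K_n\big[\|v-a\|^2\big]+M\sigma(u)^2\sum_{i=1}^le_i+\sum_{j=1}^m\gamma_je_{l+j}. \tag{14}$$
The third term is the gradient of $M\sigma(u)^3/3$, which is convex on the orthant. By Lemma 2.1, $F$ is quadratic and monotone on $\mathbb R^n_+$. Its pair is therefore co-semidefinite.

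Since $F_n(x)=-\|v-a\|^2$, feasibility forces $v=a$. At such a point,
$$F_i(x)=M\big(2\sigma(u)u_i+\sigma(u)^2-\|u\|^2\big)\quad(1\le i\le l),\qquad F_{l+j}(x)=q_j(u)\quad(1\le j\le m).$$
For $u\ge0$, we have $\sigma(u)^2\ge\|u\|^2$, so the first $l$ components are nonnegative. This proves (a). Multiplying by $x$ and summing gives (b).

The homogeneous quadratic part of $F$ is the mapping (14) with $a$, all $b_j$ and all $\gamma_j$ equal to zero. By (a) and (b), its solutions are exactly the points with $u=0$, $v=0$ and $\lambda\ge0$. This proves (c). The last assertion is clear from (14). □

**Example 4.1** Take $l=2$, $m=1$ and $q_1(u)=u_1u_2-1$. The linear function $u_1$ has an unattained infimum on the feasible set of the resulting QCP, whereas the cubic gap attains its infimum by Corollary 3.1. Hence, that corollary depends on the particular objective of (2).

Recall that $\exists\mathbb R$ is the class of decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We use the following result [19, Lemma 3.9]; see also [20, (A1)]. It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the unit ball.

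**Theorem 4.2** *For QCPs with rational data and a co-semidefinite pair, the following problems are $\exists\mathbb R$-complete:*

(a) *decide whether the QCP is feasible;*

(b) *given a rational feasible point and a rational number $\beta$, decide whether the optimal value of (2) is at most $\beta$.*

*Both remain $\exists\mathbb R$-hard when the solution set of the homogeneous problem is a single ray.*

*Proof* Problem (a) is in $\exists\mathbb R$ by definition. By Corollary 3.1, the optimal value is at most $\beta$ if and only if some feasible point has gap at most $\beta$. Hence, (b) is in $\exists\mathbb R$ as well.

For hardness, let $p_1,\dots,p_s$ be integer polynomials of degree at most two in $\xi\in\mathbb R^r$, and put $L:=\max_i|p_i(0)|$. Introduce the variables
$$u=(u^+,u^-,\zeta,\tau)\in\mathbb R^r\times\mathbb R^r\times\mathbb R\times\mathbb R,$$
and substitute $\xi=r(u^+-u^-)$. Apply Theorem 4.1 to the list
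$$\tau,\qquad1-\|u\|^2,\qquad\pm(\sigma(u)-1),\qquad1-\|\xi\|^2,\qquad L\tau\pm p_i(\xi)\quad(1\le i\le s), \tag{15}$$
with $a=(1,M,0,\dots,0)^\top$.

The set $X$ is a compact subset of the standard simplex, on which the first two polynomials in (15) are automatically nonnegative. It contains the vertex with $\tau=1$, which gives a rational feasible point of the QCP. On the feasible set, the gap is
$$M(\|u\|^2+1)+\tau+M(1-\|u\|^2)=2M+\tau.$$

A point of $X$ with $\tau=0$ gives a common zero of the $p_i$ in the unit ball. Conversely, let $\xi$ be such a zero. Take $u^+$ and $u^-$ to be the positive and negative parts of $\xi/r$, and put $\zeta=1-\sum_i|\xi_i|/r\ge0$ and $\tau=0$. This point belongs to $X$.

Therefore, a common zero in the unit ball exists if and only if the optimal value is at most $2M$. This proves the hardness of (b). Appending the polynomial $-\tau$ to (15) proves the hardness of (a). The last assertion follows from Theorem 4.1(c). □

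Neither the degree nor the size of the homogeneous solution set can be reduced further. If $\mathcal A=0$, both problems reduce to linear programming by [1]. If the homogeneous problem has only the zero solution, then $\mathcal A$ is a copositive $R_0$ tensor. The QCP is then solvable for all $B$ and $c$ [6, Corollary 7.2], and both problems are trivial. Note that Theorem 4.2 concerns feasibility and the optimal gap; it makes no claim about the complexity of deciding solvability.

## 5 Conclusions

For polynomial mappings that are monotone on the orthant, the gap program has an optimal solution whenever it is feasible. In particular, co-semidefinite QCPs need no $R_0$ assumption for attainment. From degree four on, the result fails for $P_*(\kappa)$ mappings for every $\kappa>0$. For co-semidefinite QCPs, a single ray of homogeneous solutions already makes the feasibility and optimal value problems $\exists\mathbb R$-complete.

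We have not settled whether attainment holds for all $P_*(\kappa)$ mappings of degree two or three. We also do not know whether it holds for quadratic mappings whose Jacobians are sufficient on the whole closed orthant. Example 3.3 shows that sufficiency on the open orthant is not enough.

## References

1. Cottle, R.W.: Note on a fundamental theorem in quadratic programming. J. Soc. Ind. Appl. Math. **12**, 663–665 (1964)
2. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
3. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
4. Wang, J., Hu, S., Huang, Z.-H.: Solution sets of quadratic complementarity problems. J. Optim. Theory Appl. **176**, 120–136 (2018)
5. Megiddo, N.: A monotone complementarity problem with feasible solutions but no complementary solutions. Math. Program. **12**, 131–132 (1977)
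6. Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. **13**, 227–241 (2017). Numbering as in arXiv:1609.05267
7. Moré, J.J.: Classes of functions and feasibility conditions in nonlinear complementarity problems. Math. Program. **6**, 327–338 (1974)
8. Zhao, Y.B., Isac, G.: Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, exceptional family of elements, and complementarity problems. J. Optim. Theory Appl. **105**, 213–231 (2000)
9. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
10. Zhang, L., Sun, D., Luan, Z.: Solvability of monotone tensor complementarity problems. Sci. China Math. **66**, 647–664 (2023)
11. Andronov, V.G., Belousov, E.G., Shironin, V.M.: On solvability of the problem of polynomial programming (in Russian). Izv. Akad. Nauk SSSR Tekhn. Kibernet. **4**, 194–197 (1982)
12. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
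13. Luo, Z.-Q., Zhang, S.: On extensions of the Frank–Wolfe theorems. Comput. Optim. Appl. **13**, 87–110 (1999)
14. Lee, J.H., Li, X., Pham, T.-S.: An extension of the Frank–Wolfe theorem. arXiv:2612.08692 (2026)
15. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
16. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
17. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
18. Blum, E., Oettli, W.: Direct proof of the existence theorem for quadratic programming. Oper. Res. **20**, 165–167 (1972)
19. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
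20. Schaefer, M., Cardinal, J., Miltzow, T.: The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006 (2024)
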